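# Mean–Variance Portfolio Selection without a Model: Entropy Barrier, Universal Algorithm, and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a Sharpe ratio a pre-committed mean–variance investor can attain when she does not know the market and the risk of learning it counts toward the variance of her terminal wealth. For diffusion markets with observable mean-reverting factors, we show that without prior data the best exponential growth rate of her squared Sharpe ratio is the minimal entropy rate of a martingale measure. A rule that beats this rate in one market has an exponentially small Sharpe ratio in another. A single algorithm, which estimates nothing, attains it in every market. The rate is strictly below that of an oracle, can be an arbitrarily small fraction of it, and equals that of an oracle who must avoid bankruptcy. For $d$-stock Black–Scholes markets with horizon $T$ and a price history of length $H$, we solve the problem exactly. The largest fraction of the oracle's $1+\operatorname{SR}^2$ that can be guaranteed is $(1-T/H)_+^d$, and an explicit policy guarantees it.

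## 1 Introduction

In this paper, we ask how much of the continuous-time mean–variance (MV) efficient frontier is available to an investor who has to learn the market. Huang, Jia and Zhou (2024), hereafter HJZ, consider an agent who observes stock prices and factors and knows only that they are diffusions. They measure her progress by the Sharpe ratio of terminal wealth. In a Black–Scholes market, their reinforcement learning algorithm CTRL has regret $\tilde O(\sqrt N)$ over $N$ episodes against an oracle who knows the coefficients.

Two conventions underlie that guarantee. The horizon stays fixed while data accumulate. Also, each Sharpe ratio is computed with the learned parameters held fixed, so the randomness of training never enters the variance. An investor who commits to a learning procedure does bear this randomness, and her horizon may be long relative to her data. What is the best Sharpe ratio of the *whole procedure*?

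In a Black–Scholes market with market price of risk $\rho$, the oracle attains $1+\operatorname{SR}^2=e^{|\rho|^2T}$ (Zhou and Li 2000). One might expect learning to leave this exponent intact, as it does the growth rate of a logarithmic investor. However, the oracle finances her gains by accepting enormous losses on paths along which the drift appears reversed, and those paths are typical in another market. A learner can afford such losses only on paths that show no drift at all, which are much more likely.

We obtain three sets of results. First, in factor markets and without prior data, we identify the best exponent available to a learner as the minimal entropy rate $h$. We prove a converse for all learning rules (Theorem 1) and give one algorithm that attains $h$ in all markets simultaneously (Theorem 2). Second, we show that ignorance of the model always lowers the exponent, and by exactly as much as a prohibition of bankruptcy does (Theorem 3). Third, in Black–Scholes markets, we find the exact minimax Sharpe ratio for every horizon, length of history and number of stocks. We do so both among all strategies and within the policy class of HJZ (Theorem 4). The learner keeps half of the oracle's exponent with no history, and all of it once the history is as long as the horizon (Theorem 5).

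### Related Literature

**Learning in MV problems.** The guarantees of HJZ, and the nearly inverse-linear rate of Chen, Yu and Zhao (2026), concern repeated episodes of fixed length. The closest work to ours is De Franco, Nicolle and Pham (2019). They learn the drift within the horizon and maximize the Sharpe ratio under a prior, whereas our criterion is evaluated in each true market. Kan and Zhou (2007) treat estimation risk in the static problem, and Lam (2024) proves universality for empirical one-period Sharpe ratios. To our knowledge, neither the optimal model-free exponent nor the exact minimax value was known.

**Universal portfolios and asymptotic arbitrage.** Averaging the wealth of many portfolios is due to Cover (1991); see Cuchiero, Schachermayer and Wong (2019) for a nonparametric version. That reducing risk after gains raises the Sharpe ratio is also known (Goetzmann et al. 2007). For *known* models, exponentially small shortfall probabilities are studied by Föllmer and Schachermayer (2007), Hata, Nagai and Sheu (2010), and Du and Neufeld (2013). Our algorithm combines these ideas. What is new is its optimality for the unconstrained Sharpe ratio among all learning rules.

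**Martingale measures.** MV problems are dual to the variance-optimal martingale measure (Schweizer 1996). The minimal entropy measure is dual to exponential utility (Frittelli 2000; Grandits and Rheinländer 2002), and Chong et al. (2019) study the associated ergodic equation. Here entropy arises from learning, with MV preferences unchanged.

**Statistical decision theory.** Theorem 2 resembles the universal test of Hoeffding (1965), and the hypothesis of Theorem 1 is in the spirit of Lai and Robbins (1985). We prove Theorem 4 by a reduction to predicting a normal density under $\chi^2$ loss. The final Bayes step follows Liang and Barron (2004). The resulting density is the formal case $\alpha=3$ of the one that Maruyama, Matsuda and Ohnishi (2019) study for $|\alpha|<1$.

Section 2 formulates the problem. Section 3 treats factor markets, Section 4 treats Black–Scholes markets, and Section 5 concludes. All proofs are in the Appendix.

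## 2 Mean–Variance Portfolio Choice with Learning

### 2.1 Market environment

Let $R(t)\in\mathbb R^d$ be the cumulative excess returns of $d$ stocks and $F(t)\in\mathbb R^m$ the factors. A *market* is a system

$$dR=\sigma(F)\,dX,\qquad dX=\rho(F)\,dt+dW^1,\qquad dF=\iota(F)\,dt+\nu_1\,dW^1+\nu_2\,dW^2,$$

where $R(0)=X(0)=0$, $F(0)=f_0$, and $W=(W^1,W^2)$ is a standard Brownian motion under $\mathbb P$. We assume the following throughout.

- The volatility $\sigma$ is continuous, with values in the invertible $d\times d$ matrices.
- The market price of risk $\rho$ is bounded and locally Lipschitz.
- The matrices $\nu_1,\nu_2$ are constant, and $a=\nu_1\nu_1^\top+\nu_2\nu_2^\top$ is positive definite.
- The drift $\iota$ is *mean-reverting*. This means that it is locally Lipschitz, has linear growth, and for some $K,c>0$ satisfies

$$(\iota(f)-\iota(f'))^\top(f-f')\le K|f-f'|-c|f-f'|^2. \tag{1}$$

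Ornstein–Uhlenbeck drifts $-Af$ with $A+A^\top$ positive definite are mean-reverting. Adding a bounded locally Lipschitz function preserves the property. The market may be incomplete. We call it *nontrivial* if $\rho\not\equiv0$.

### 2.2 Learning rules and their Sharpe ratios

The agent watches the market on $[0,H]$ and trades on $[H,\bar T]$, where $\bar T=H+T$. Her initial wealth is $x_0>0$ and her target is $z>x_0$.

A *strategy* $u$ specifies the discounted amounts held in the stocks. It is a non-anticipating functional of $(R,F)$ and of an independent randomization device. It is *admissible* in a market if $\mathbb E\int_H^{\bar T}|\sigma^\top u|^2dt<\infty$. Its gain and Sharpe ratio are

$$G=x(\bar T)-x_0=\int_H^{\bar T}u^\top dR,\qquad \operatorname{SR}=\frac{\mathbb EG}{\sqrt{\operatorname{Var}G}},$$

with $0/0=0$. This is the Sharpe ratio of HJZ, except that the moments include the training data and the randomization. We often use the elementary identity

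$$\frac1{1+\operatorname{SR}^2}=\min_{c\in\mathbb R}\mathbb E(1-cG)^2. \tag{2}$$

A *rule* consists of one strategy for each $T$, and it uses the same functionals in every market. Stochastic integrals in these functionals are understood pathwise (Karandikar 1995). A rule is *non-degenerate* in a market if it is admissible there and

$$\liminf_{T\to\infty}\frac1T\log\operatorname{SR}_T^2\ge0 .$$

It is *model-free* if it is non-degenerate in every nontrivial market. This is a weak requirement, since the Sharpe ratio may still tend to zero at any subexponential speed.

### 2.3 The minimal entropy rate

Let $\mathcal M_T$ be the set of measures equivalent to $\mathbb P$ under which $R$ is a local martingale on $[0,T]$. The *minimal entropy rate* is

$$h=\lim_{T\to\infty}\frac1T\inf_{\mathbb Q\in\mathcal M_T}\operatorname{KL}(\mathbb Q\,\|\,\mathbb P). \tag{3}$$

Appendix A shows that the limit exists and is positive in every nontrivial market. It also constructs a martingale measure $\mathbb Q$ attaining this rate.

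Interpolating linearly between the drifts under $\mathbb Q$ and under $\mathbb P$ gives markets $\mathbb P_s$, $0\le s\le1$, with $\mathbb P_0=\mathbb Q$ and $\mathbb P_1=\mathbb P$. They share the same volatilities, and $\mathbb P_s$ has market price of risk $s\rho$.

## 3 The Best Model-Free Sharpe Ratio in Factor Markets

### 3.1 The entropy barrier

**Theorem 1.** *Let $\mathbb P$ be a nontrivial market, and let $H/T\to\kappa\in[0,\infty)$. If a rule is non-degenerate in $\mathbb P_s$ for every rational $s\in(0,1]$, then under $\mathbb P$*

$$\limsup_{T\to\infty}\frac1T\log\operatorname{SR}_T^2\le(1+\kappa)h .$$

*In particular, every model-free rule obeys this bound in every nontrivial market.*

The proof is in Appendix B.1. The theorem puts no bound on leverage or losses. It applies even if the agent is told everything about the market except the number $s$.

The main difficulty is that the Sharpe ratio ignores scale, so a rule could pursue exponentially different gains in different markets. We first show that non-degeneracy prevents the scale from blowing up as $s$ decreases. We then interpolate between $\mathbb P$ and a market close to $\mathbb Q$.

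### 3.2 The algorithm

Let $\chi_n(f)=\min\{1,(n+1-|f|)_+\}$. Fix an enumeration $\psi_1,\psi_2,\dots$ of the functions $\chi_nq$, where $n\in\mathbb N$ and $q:\mathbb R^m\to\mathbb R^d$ is a polynomial map with rational coefficients.

> **Algorithm 1: Stopped universal portfolio** (for $H=0$)
>
> 1. Divide $x_0$ equally among $J=\lceil T\rceil$ accounts.
> 2. In account $j$, hold the fractions $\psi_j(F(t))$ of its current value in the stocks.
> 3. At the first time $\tau$ at which total wealth equals $z$, move everything to the risk-free asset.

**Theorem 2.** *Algorithm 1 is admissible in every market, and its wealth stays in $(0,z]$. In every nontrivial market,*

$$0\le z-\mathbb E\,x(T)\le e^{-hT+o(T)}\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\log\operatorname{SR}_T^2=h .$$

The proof is in Appendix B.2. By Theorems 1 and 2, no tradeoff between markets is needed when $H=0$: one model-free rule has the best exponent in all of them. The proof relies on an account that holds a *small* multiple of the long-run exponential utility portfolio. That account grows slowly but rarely fails.

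### 3.3 Comparison with the oracle

Take $H=0$, and let $\operatorname{SR}_T^*$ be the supremum of the Sharpe ratio in a given market. The oracle's exponent is

$$\Lambda=\liminf_{T\to\infty}\frac1T\log\big(1+(\operatorname{SR}_T^*)^2\big).$$

Let $\operatorname{SR}_T^+$ be the supremum over admissible strategies with $\mathbb E\,x(T)=z$ and $x(T)\ge0$. This is the problem with bankruptcy prohibition of Bielecki et al. (2005).

**Theorem 3.**

(a) *In every nontrivial market, $h<\Lambda$.*

(b) *For every $M>0$, some market with one stock and one factor has $0<h<1/M$ and $\Lambda>M$.*

(c) *In every nontrivial market, $\lim_{T\to\infty}\frac1T\log(\operatorname{SR}_T^+)^2=h$.*

The proof is in Appendix B.3. By (b) and Theorem 1, no fixed ratio $H/T$ allows a model-free rule to reach $\Lambda$ in all factor markets. By (c), ignorance and solvency have the same cost at the exponential scale. These costs do not add, because Algorithm 1 is both model-free and solvent.

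## 4 A Minimax Policy for the Black–Scholes Market

Now let $\sigma$ and $\rho$ be constant, so the factors can be dropped. Write $\Sigma=\sigma\sigma^\top$ and $k=|\rho|^2T$. The quadratic variation of $R$ reveals $\Sigma$, so we fix $\sigma$ and let only $\rho\in\mathbb R^d$ be unknown. Strategies must be admissible for every $\rho$. Here $h=|\rho|^2/2$, and $\mathbb P_s$ is the Black–Scholes market with parameter $s\rho$.

### 4.1 The policy

The oracle uses $u=-\phi_1(x-w)$ with $\phi_1=\Sigma^{-1}\sigma\rho$. We call a policy of this form *frozen* if $(\phi_1,w)$ is any function of the history and the randomization. Both CTRL and the continuous-time plug-in method in HJZ execute frozen policies, and $N$ training episodes correspond to $H=NT$.

For constants $w>x_0$ and $D$ with $D\ge H$ and $D>T$, we consider instead

$$u(H+t)=-\frac{\Sigma^{-1}R(H+t)}{D-t}\,\big(x(H+t)-w\big),\qquad0\le t\le T. \tag{4}$$

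The running sample mean would divide the cumulative return by $H+t$. With $D=H$, policy (4) divides it by $H-t$.

### 4.2 Exact minimax value

**Theorem 4.** *Let $T>0$ and $H\ge0$, and read $T/0$ as $\infty$.*

(a) *Over all strategies,*

$$\sup_u\inf_{\rho\in\mathbb R^d}\frac{1+\operatorname{SR}_\rho(u)^2}{e^{|\rho|^2T}}=\Big(1-\frac TH\Big)_+^d .$$

*If $H>T$, policy (4) with $D=H$ attains the supremum, and its Sharpe ratio is*

$$\operatorname{SR}_\rho=\frac{e^k-1}{\sqrt{(1-T/H)^{-d}e^k-1}}. \tag{5}$$

(b) *Over frozen policies, the value is $(1-2T/H)_+^{d/2}$. If $H>2T$, it is attained by $\phi_1=\Sigma^{-1}R(H)/H$ with constant $w>x_0$.*

The proof is in Appendix B.4. However it is trained, a frozen policy needs twice as much history before it can guarantee any positive fraction. With ten stocks, ten years of data and a one-month horizon, as in the experiments of HJZ, both values are about $0.92$. They separate at longer horizons. The worst case is approached as $k\to\infty$.

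### 4.3 The value of history

**Theorem 5.**

(a) *Let $H=\kappa T$ with $\kappa\ge0$. A rule that is non-degenerate for all $\rho\ne0$ satisfies, for each $\rho\neq0$,*

$$\limsup_{T\to\infty}\frac1T\log\operatorname{SR}_T^2\le|\rho|^2\min\Big\{1,\frac{1+\kappa}2\Big\}.$$

*Policy (4) with $D=\max\{H,T+1\}$ attains this value as a limit for every $\rho\ne0$.*

(b) *For all $H$ and $T$, a strategy with positive Sharpe ratios at both $\rho$ and $-\rho$ satisfies*

$$1+\min\{\operatorname{SR}_\rho,\operatorname{SR}_{-\rho}\}^2\le e^{|\rho|^2(H+T)/2}.$$

The proof is in Appendix B.5. Part (b) shows the barrier at a finite horizon. With no history, uncertainty about the sign of the drift alone reduces the guaranteed $1+\operatorname{SR}^2$ to at most the square root of the oracle's.

## 5 Conclusions

When learning risk is counted and there are no prior data, the long-horizon MV frontier is governed by the minimal entropy martingale measure. A stopped universal portfolio attains the optimal exponent. In Black–Scholes markets, history restores the oracle's exponent linearly and the minimax problem has a closed-form solution.

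Our results have limits. The assumptions exclude unbounded market prices of risk and state-dependent factor volatility. Theorem 2 gives no rate for the $o(T)$ term, and we make no practical claim for Algorithm 1. For factor markets with $\kappa>0$ we prove only an upper bound, and it remains open whether one rule is best in all markets.

# Appendix

Constants $C$ may change from line to line but never depend on time. The stochastic exponential is denoted by $\mathcal E$, and the argument $F(t)$ is often omitted.

## A The Ergodic Equation and the Minimal Entropy Measure

**Lemma 1.** *If $F$ has a mean-reverting drift, then $\sup_t\mathbb Ee^{p|F(t)|}<\infty$ for every $p>0$. Moreover, $\mathbb E\exp(c\int_0^T|F|\,dt)\le Ce^{CT}$, with $c$ as in (1).*

*Proof.* Let $U(f)=\exp(p\sqrt{1+|f|^2})$ and let $\mathcal L$ be the generator of $F$. Taking $f'=0$ in (1) gives

$$\mathcal LU\le(C_p-cp|f|)U\le C_p'-U.$$

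Itô's formula, localization and Fatou's lemma give $\mathbb EU(F(t))\le U(f_0)+C'_p$. For $p=1$, the process $U(F(t))\exp\int_0^t(c|F|-C_1)\,ds$ is a nonnegative supermartingale. Since $U\ge1$, the second claim follows. ∎

The gradient estimate in the next lemma uses the doubling method of Ishii and Lions (1990); see also Fujita, Ishii and Loreti (2006).

**Lemma 2.** *Let $b$ be mean-reverting, $N$ a constant matrix with $m$ rows, and $\ell\ge0$ bounded and locally Lipschitz. There exist $\bar\ell\ge0$ and $v\in C^2(\mathbb R^m)$ with bounded gradient such that*

$$\tfrac12\operatorname{tr}(aD^2v)+b^\top\nabla v-\tfrac12|N^\top\nabla v|^2+\ell=\bar\ell. \tag{6}$$

*If $\ell\not\equiv0$, then $\bar\ell>0$.*

*Proof.* Put $B=\sup\ell$ and $\mathcal H_n(p)=\min_{|\eta|\le n}\{\eta^\top N^\top p+\frac12|\eta|^2\}$. This function is Lipschitz with constant $n|N|$.

We use the following standard result (Arapostathis, Borkar and Ghosh 2012, Section 3.5). For a nondegenerate controlled diffusion with compact action set, locally Lipschitz coefficients of linear growth and bounded locally Lipschitz cost, the discounted value function is a bounded $C^2$ solution of its Bellman equation. Hence, for $\delta>0$, there is $v_\delta\in C^2$ with $0\le\delta v_\delta\le B$ and

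$$\delta v_\delta=\tfrac12\operatorname{tr}(aD^2v_\delta)+b^\top\nabla v_\delta+\mathcal H_n(\nabla v_\delta)+\ell. \tag{7}$$

Let $\lambda$ be the smallest eigenvalue of $a$, and let $K,c$ be the constants in (1) for $b$. Define $g$ by $g(0)=0$ and

$$g'(r)=\frac{B+1}{2\lambda}\int_0^\infty\exp\Big(\frac{(K-cr)t-ct^2/2}{2\lambda}\Big)dt .$$

Then $0<g'\le g'(0)$ and $2\lambda g''+(K-cr)g'=-(B+1)$.

We claim that $v_\delta(f)-v_\delta(f')\le g(|f-f'|)$. Otherwise, for all small $\varepsilon>0$, the function

$$\Psi=v_\delta(f)-v_\delta(f')-g(|f-f'|)-\varepsilon(|f|^2+|f'|^2)$$

has a positive maximum, necessarily at a point with $r=|f-f'|>0$. Put $e=(f-f')/r$. At this point,

$$\nabla v_\delta(f)=g'(r)e+2\varepsilon f,\qquad\nabla v_\delta(f')=g'(r)e-2\varepsilon f'.$$

The block matrix with diagonal blocks $a$ and off-diagonal blocks $a-2\lambda ee^\top$ is positive semidefinite. Pairing it with $D^2\Psi\preceq0$ gives

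$$\tfrac12\operatorname{tr}(aD^2v_\delta(f))-\tfrac12\operatorname{tr}(aD^2v_\delta(f'))\le2\lambda g''(r)+2\varepsilon\operatorname{tr}a .$$

By (1), $b(f)^\top f+n|N||f|$ is bounded above. Subtracting (7) at $f'$ from (7) at $f$ therefore yields

$$0<\delta\big(v_\delta(f)-v_\delta(f')\big)\le2\lambda g''(r)+(K-cr)g'(r)+B+C_n\varepsilon=-1+C_n\varepsilon .$$

This fails for small $\varepsilon$, which proves the claim.

Thus $|\nabla v_\delta|\le g'(0)$. Choosing $n\ge|N|g'(0)$ gives $\mathcal H_n(\nabla v_\delta)=-\frac12|N^\top\nabla v_\delta|^2$. Interior $W^{2,p}$ and Schauder estimates make the family $v_\delta-v_\delta(0)$ precompact in $C^2_{\rm loc}$. Along a sequence $\delta\to0$, the functions $\delta v_\delta$ converge to a constant, and we obtain (6).

Finally, let $\tilde F$ be the diffusion with covariance $a$ and mean-reverting drift $b-NN^\top\nabla v$, and let $\tilde{\mathcal L}$ be its generator. By (6), $\tilde{\mathcal L}v+\ell\le\bar\ell$. Itô's formula and Lemma 1 give $\mathbb E\int_0^T\ell(\tilde F)\,dt\le\bar\ell T+C$. A nondegenerate diffusion with the Lyapunov function of Lemma 1 is ergodic, and its invariant law $\mu$ has a positive density. Hence $\bar\ell\ge\int\ell\,d\mu>0$ whenever $\ell\not\equiv0$. ∎

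Apply Lemma 2 with $b=\iota-\nu_1\rho$, $N=\nu_2$ and $\ell=\frac12|\rho|^2$. Call the resulting constant $h$; Lemma 3 shows that it agrees with (3). Define the bounded locally Lipschitz functions

$$\eta=-\nu_2^\top\nabla v,\qquad\zeta=\rho-\nu_1^\top\nabla v,\qquad\gamma=(-\rho,\eta),$$

and put $\Gamma=\|\gamma\|_\infty$.

On each finite time interval, let $\mathbb P_s$ have density $\mathcal E((1-s)\int\gamma^\top dW)$ with respect to $\mathbb P$. By Girsanov's theorem, $\mathbb P_s$ is a market with price of risk $s\rho$ and mean-reverting factor drift $\iota+(1-s)(\nu_2\eta-\nu_1\rho)$. Write $\mathbb Q=\mathbb P_0$ and $Z=\mathcal E(\int\gamma^\top dW)$. Under $\mathbb Q$, the process $X$ is a Brownian motion. On $[0,t]$, boundedness of $\gamma$ gives

$$\mathbb E_s\Big(\frac{d\mathbb P_{s'}}{d\mathbb P_s}\Big)^p\le\exp\Big(\tfrac12p(p-1)(s-s')^2\Gamma^2t\Big),\qquad p\notin(0,1). \tag{8}$$

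If $u$ is admissible under $\mathbb P$, then $\mathbb E_{\mathbb Q}(\int|\sigma^\top u|^2dt)^{1/2}<\infty$ by (8) and Cauchy–Schwarz. By the Burkholder–Davis–Gundy inequality, its gain process is a $\mathbb Q$-martingale. Hence

$$\mathbb E_{\mathbb Q}[G\mid\mathcal F_H]=0. \tag{9}$$

In particular, a gain with zero variance vanishes.

**Lemma 3.** *The constant $h$ satisfies (3), and*

$$\log Z(t)=ht-\int_0^t\zeta^\top dX+v(f_0)-v(F(t)). \tag{10}$$

*Moreover, for $p>0$,*

$$\mathbb E_{\mathbb Q}Z(t)^p\le C_p\,e^{(ph+p^2\|\zeta\|_\infty^2)t},\qquad\mathbb E_{\mathbb P}\,e^{-\int_0^t\zeta^\top dX}\le Ce^{-ht}. \tag{11}$$

*Proof.* By Itô's formula and (6),

$$dv(F)=\big(h+\tfrac12|\eta|^2-\tfrac12|\rho|^2\big)dt+(\nu_1^\top\nabla v)^\top dX-\eta^\top dW^2,$$

$$d\log Z=\big(\tfrac12|\rho|^2-\tfrac12|\eta|^2\big)dt-\rho^\top dX+\eta^\top dW^2.$$

Adding these gives (10).

Since $v$ is Lipschitz, Lemma 1 bounds every exponential moment of $v(F(t))$ uniformly in $t$, under both $\mathbb P$ and $\mathbb Q$. The first bound in (11) then follows from (10) and Cauchy–Schwarz. The second expectation in (11) equals $e^{-ht}\mathbb E_{\mathbb Q}e^{v(F(t))-v(f_0)}$, which gives the second bound.

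By (10), $\operatorname{KL}(\mathbb Q\|\mathbb P)=hT+O(1)$ on $[0,T]$. Now let $\mathbb Q'\in\mathcal M_T$ have finite relative entropy $I$. Then $X$ is a $\mathbb Q'$-Brownian motion. Apply the inequality $\mathbb E_{\mathbb Q'}\xi\le I+\log\mathbb E_{\mathbb P}e^\xi$ to $\xi=p|v(F(T))|$ and then to $\xi=\log Z(T)$. This gives

$$I\ge hT-C-\mathbb E_{\mathbb Q'}|v(F(T))|\ge hT-C_p-I/p .$$

Letting $T\to\infty$ and then $p\to\infty$ proves (3). ∎

## B Proofs of Statements

### B.1 Proof of Theorem 1

Write $m_s=\mathbb E_sG$, and let $\|\cdot\|_s$ denote the norm of $L^2(\mathbb P_s)$. Fix an integer $J\ge2$ and $\varepsilon\in(0,1)$.

**Control of the scale.** For $s\in\{1/J,\dots,1\}$ and large $T$, non-degeneracy gives $m_s\ne0$ and

$$\|G\|_s=|m_s|\sqrt{1+\operatorname{SR}_s^{-2}}=|m_s|e^{o(T)}.$$

By Cauchy–Schwarz and (8),

$$|m_{s-1/J}|\le\|G\|_s\,e^{\Gamma^2\bar T/(2J^2)}.$$

Alternating these two relations from $s=1$ downward gives $\|G\|_{1/J}\le|m_1|e^{\Gamma^2\bar T/(2J)+o(T)}$. Therefore, by (9), the variable $y=1-G/m_1$ satisfies

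$$\mathbb E_{\mathbb Q}y=1,\qquad\|y\|_1^2=\operatorname{SR}_T^{-2},\qquad\|y\|_{1/J}^2\le e^{\Gamma^2\bar T/J+o(T)}.$$

**Interpolation.** Let $L=d\mathbb P_{1/J}/d\mathbb Q$ and $Z=Z(\bar T)$. Write

$$|y|=(y^2Z^{-1})^{\varepsilon/2}\,(y^2L)^{(1-\varepsilon)/2}\,Z^{\varepsilon/2}\,L^{-(1-\varepsilon)/2}.$$

Hölder's inequality under $\mathbb Q$, with exponents $2/\varepsilon$, $2/(1-\varepsilon)$, $4$ and $4$, gives

$$1\le\|y\|_1^{\varepsilon}\,\|y\|_{1/J}^{1-\varepsilon}\,\big(\mathbb E_{\mathbb Q}Z^{2\varepsilon}\big)^{1/4}\big(\mathbb E_{\mathbb Q}L^{-2(1-\varepsilon)}\big)^{1/4}.$$

By (8), the last expectation is at most $e^{3\Gamma^2\bar T/J^2}$. Using (11) and taking logarithms, we obtain

$$\varepsilon\log\operatorname{SR}_T^2\le\Big(\varepsilon h+2\varepsilon^2\|\zeta\|_\infty^2+\frac{\Gamma^2}J+\frac{3\Gamma^2}{2J^2}\Big)\bar T+o(T).$$

Divide by $\varepsilon T$. Then let $T\to\infty$, $J\to\infty$ and $\varepsilon\to0$, in that order. ∎

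### B.2 Proof of Theorem 2

Let $V_j=\mathcal E(\int\psi_j^\top dR)$. The wealth is $x(t)=\frac{x_0}J\sum_{j\le J}V_j(t\wedge\tau)\in(0,z]$. Each $\psi_j$ has compact support, so $\sigma^\top u$ is bounded and the strategy is admissible.

Suppose the market is nontrivial. We show that

$$q_T:=\mathbb P(\tau>T)\le e^{-hT+o(T)}. \tag{12}$$

Fix $\varepsilon>0$ and put $A=\|\zeta\|_\infty+1$. Choose $\delta\in(0,1)$ such that $\sqrt2\,\delta\|\rho\|_\infty\le\varepsilon$ and $\varepsilon^2/(4\delta^2)\ge h$. By Lemma 1 and Markov's inequality, we can choose $n$ such that

$$\mathbb P\Big(\int_0^T|F|\,dt>\frac{n\delta^2T}{4A^2}\Big)\le Ce^{-hT}. \tag{13}$$

By the Weierstrass theorem, some rational polynomial map $q$ satisfies $|\sigma^\top q/\varepsilon-\zeta|\le\delta$ on $\{|f|\le n+1\}$. Let $j$ be the index of $\chi_nq$. Put $\zeta'=\sigma^\top\psi_j/\varepsilon$ and $\Delta=\zeta'-\zeta$. Then

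$$|\zeta'|\le A,\qquad|\Delta(f)|^2\le\delta^2+4A^2|f|/n .$$

For large $T$ we have $j\le J$, and on $\{\tau>T\}$,

$$\varepsilon\int_0^T\zeta'^\top dX-\frac{\varepsilon^2}2\int_0^T|\zeta'|^2dt=\log V_j(T)\le\log\frac{Jz}{x_0}.$$

For large $T$ this implies $\int_0^T\zeta'^\top dX\le\varepsilon A^2T$. Hence at least one of three events occurs.

1. $\int_0^T\zeta^\top dX\le\varepsilon(A^2+2)T$. By (11), this has probability at most $Ce^{-hT+\varepsilon(A^2+2)T}$.
2. $\int_0^T|\Delta|^2dt>2\delta^2T$. By (13), this has probability at most $Ce^{-hT}$.
3. $\int_0^T|\Delta|^2dt\le2\delta^2T$ and $\int_0^T\Delta^\top dX\le-2\varepsilon T$. Here $|\int_0^T\Delta^\top\rho\,dt|\le\varepsilon T$, so $\int_0^T\Delta^\top dW^1\le-\varepsilon T$. The exponential martingale inequality bounds the probability by $e^{-\varepsilon^2T/(4\delta^2)}\le e^{-hT}$.

Since $\varepsilon$ is arbitrary, (12) follows.

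Now $0\le z-\mathbb Ex(T)\le zq_T$ and $\operatorname{Var}x(T)\le\mathbb E(z-x(T))^2\le z^2q_T$. Thus $\operatorname{SR}_T>0$ for large $T$, and $\operatorname{SR}_T^2\ge e^{hT-o(T)}$. This holds in every nontrivial market, so the rule is model-free. Theorem 1 gives the matching upper bound. ∎

### B.3 Proof of Theorem 3

**(a)** Let $y=\mathcal E(-\frac12\int\zeta^\top dX)$. Then $1-y(T)$ is the gain of an admissible strategy. By (10), Lemma 1 and Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}\,y(T)^2=e^{-hT}\,\mathbb E_{\mathbb Q}\,e^{v(F(T))-v(f_0)-\frac14\int_0^T|\zeta|^2dt}\le Ce^{-hT}\Big(\mathbb E_{\mathbb Q}\,e^{-\frac12\int_0^T|\zeta|^2dt}\Big)^{1/2}.$$

Since $h>0$, the second bound in (11) forces $\zeta\not\equiv0$. Apply Lemma 2 with the $\mathbb Q$-drift of $F$, with $N=0$ and $\ell=|\zeta|^2$. Itô's formula gives

$$\int_0^T|\zeta|^2dt=\bar\ell T+\tilde v(f_0)-\tilde v(F(T))+M(T),$$

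where $\bar\ell>0$, $\tilde v$ is Lipschitz, and $M$ is a continuous $\mathbb Q$-martingale with $\langle M\rangle_T\le CT$. For $0<\varepsilon\le\frac12$, Cauchy–Schwarz and Lemma 1 yield

$$\mathbb E_{\mathbb Q}\,e^{-\frac12\int_0^T|\zeta|^2dt}\le\mathbb E_{\mathbb Q}\,e^{-\varepsilon\int_0^T|\zeta|^2dt}\le Ce^{(-\varepsilon\bar\ell+C\varepsilon^2)T}.$$

The exponent is negative for small $\varepsilon$, so (2) gives $\Lambda>h$.

**(b)** Take $d=m=1$, $\sigma=\nu_1=1$ and $\nu_2=0$. For $\alpha>0$, set

$$\rho(f)=-\alpha\min\{1,(f-\alpha/2)_+\},\qquad\iota(f)=-f+\rho(f).$$

Then $dF=-F\,dt+dX$, so the invariant law under $\mathbb Q$ is $\mathcal N(0,\frac12)$. Since $\operatorname{KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E_{\mathbb Q}\int_0^T\rho^2dt$, we have $0<h\le\frac12\alpha^2e^{-\alpha^2/4}$.

This market is complete and $\rho$ is bounded. Every square-integrable claim with zero $\mathbb Q$-mean is therefore an admissible gain. Taking $G=1-Z(T)/\mathbb E_{\mathbb P}Z(T)^2$ in (2) gives

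$$1+(\operatorname{SR}_T^*)^2\ge\mathbb E_{\mathbb P}Z(T)^2=\mathbb E_{\mathbb Q}Z(T).$$

Let $\tilde{\mathbb Q}$ be the measure under which $X$ has constant drift $\alpha$. Jensen's inequality gives

$$\log\mathbb E_{\mathbb Q}Z(T)\ge\mathbb E_{\tilde{\mathbb Q}}\int_0^T\big(-\alpha\rho+\tfrac12\rho^2\big)dt-\tfrac12\alpha^2T .$$

Under $\tilde{\mathbb Q}$ the invariant law of $F$ is $\mathcal N(\alpha,\frac12)$. Its mass on $\{\rho=-\alpha\}$ tends to one as $\alpha\to\infty$. Hence $\Lambda\ge(1-o(1))\alpha^2$ while $h\to0$.

**(c)** For a feasible strategy, put $y=(z-x(T))/(z-x_0)$. Then $y\le B:=z/(z-x_0)$ and $\mathbb E_{\mathbb Q}y=1$, so $\mathbb Q(y\ge\frac12)\ge1/(2B)$.

By (10), $\mathbb E_{\mathbb Q}|\log Z(T)-hT|\le C\sqrt T$ for $T\ge1$. Hence $\mathbb Q(\log Z(T)>hT+C'\sqrt T)\le1/(4B)$ for a suitable $C'$. It follows that

$$\operatorname{SR}^{-2}=\mathbb E_{\mathbb Q}\big[y^2/Z(T)\big]\ge\frac{e^{-hT-C'\sqrt T}}{16B}.$$

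For the reverse bound, run Algorithm 1 with target $2z$ and multiply its holdings by $(z-x_0)/\mathbb EG$. For large $T$ this factor lies in $(0,1)$. The scaled strategy is feasible and has the same Sharpe ratio, so Theorem 2 applies. ∎

### B.4 Proof of Theorem 4

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and put $\varphi=\varphi_1$. Write $\mathbb P^\rho$ and $\mathbb E^\rho$ for the market with parameter $\rho$, so that $\mathbb P^0=\mathbb Q$.

**Moments of policy (4).** The process $y(t)=(w-x(H+t))/(w-x_0)$ solves $dy=-y\,X^\top dX/(D-t)$. By the heat equation and Itô's formula,

$$y(t)=\frac{\varphi_{D-t}(X(H+t))}{\varphi_D(X(H))}.$$

Fix $0<t\le T$ and put $S=X(H+t)$, $\beta=H/(H+t)$ and $\omega=Ht/(H+t)$. Given $S$, the vector $X(H)$ has law $\mathcal N(\beta S,\omega I)$. Since $2\omega\le(H+t)/2$, we have $D-2\omega\ge(D-T)/2>0$. A Gaussian integral gives

$$\mathbb E^\rho[y(t)^2\mid S]=\Big(\frac D{D-t}\Big)^d\Big(\frac D{D-2\omega}\Big)^{d/2}e^{-q|S|^2},\qquad q=\frac1{D-t}-\frac{\beta^2}{D-2\omega}. \tag{14}$$

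The inequality $q\ge0$ is equivalent to $D(2H+t)\ge H^2+2Ht$, which holds because $D\ge\max\{H,t\}$. Thus (14) is bounded uniformly in $t$ and $S$, and the policy is admissible.

Now let $D=H>T$. Then

$$\mathbb E^\rho y(T)=\mathbb E^\rho\frac{\varphi_H(X(H)+\rho T)}{\varphi_H(X(H))}=e^{-k}.$$

At $t=T$ we have $q=T/(H^2-T^2)$ and $D/(D-2\omega)=1+2q\bar T=\bar T/(H-T)$. Integrating (14) over $S\sim\mathcal N(\rho\bar T,\bar TI)$ gives

$$\mathbb E^\rho y(T)^2=(1-T/H)^{-d}e^{-k}.$$

Since $G$ is a positive multiple of $1-y(T)$, these moments prove (5). By (2), they also give $1+\operatorname{SR}_\rho^2\ge(1-T/H)^de^k$.

**Reduction to a prediction problem.** By Brownian scaling, take $T=1$ for the rest of the proof. History can be ignored, so it suffices to treat $H>0$. Put $\hat\rho=X(H)/H$ and $Y=X(H+1)-X(H)$.

Suppose a strategy satisfies $e^{|\rho|^2}/(1+\operatorname{SR}_\rho^2)\le B<\infty$ for all $\rho$. The likelihood ratios are functions of $(\hat\rho,Y)$, so $g(\hat\rho,Y)=\mathbb E^\rho[G\mid\hat\rho,Y]$ does not depend on $\rho$. By (2), Jensen's inequality and (9), there are constants $c_\rho$ such that

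$$\mathbb E^\rho(1-c_\rho g)^2\le Be^{-|\rho|^2},\qquad\int g(\cdot,y)\varphi(y)\,dy=0\quad\text{a.e.} \tag{15}$$

Take a sequence with $|\rho_j|\to\infty$. For $\delta\in\mathbb R^d$, define

$$p_{j,\delta}(\xi,y)=\big[1-c_{\rho_j+\delta}\,g(\rho_j+\xi,-\rho_j-y)\big]\varphi(\rho_j+y),$$

$$\mathcal R_\delta(p)=\iint p(\xi,y)^2\,\frac{\varphi_{1/H}(\xi-\delta)}{\varphi(y-\delta)}\,d\xi\,dy .$$

The identity $e^{|\rho|^2}\varphi(y-\rho)=\varphi(y)^2/\varphi(y+\rho)$ turns (15) into

$$\mathcal R_\delta(p_{j,\delta})\le B,\qquad\int p_{j,\delta}(\cdot,y)\,dy=1 .$$

Pass to a subsequence along which $p_{j,0}$ converges weakly to some $p$ in the Hilbert space with squared norm $\mathcal R_0$. By Cauchy–Schwarz, integration in $y$ is a bounded map from this space to $L^2(\varphi_{1/H}\,d\xi)$. Hence $\int p(\cdot,y)\,dy=1$ almost everywhere.

Fix $\delta$. By (15), $c_{\rho_j}g\to1$ in $\mathbb P^{\rho_j}$-probability. The same holds in $\mathbb P^{\rho_j+\delta}$-probability, because the likelihood ratio has second moment $e^{|\delta|^2(H+1)}$ for all $j$. Under the latter measures we also have $c_{\rho_j+\delta}\,g\to1$. Therefore $\lambda_j:=c_{\rho_j+\delta}/c_{\rho_j}\to1$. Since

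$$p_{j,\delta}=\lambda_jp_{j,0}+(1-\lambda_j)\varphi(\rho_j+y),$$

the functions $p_{j,\delta}$ converge weakly to $p$ in $L^2$ of every ball. Weak lower semicontinuity and monotone convergence give $\mathcal R_\delta(p)\le B$ for every $\delta$.

**The Bayes bound.** Average this inequality over $\delta\sim\mathcal N(0,I/\alpha)$, where $\alpha>(1-H)_+$. Given $\xi$, the posterior of $\delta$ is $\mathcal N(sH\xi,sI)$ with $s=1/(H+\alpha)<1$. Moreover,

$$\int\frac{\varphi_s(\delta-sH\xi)}{\varphi(y-\delta)}\,d\delta=\frac{(1-s)^{-d}}{\varphi_{1-s}(y-sH\xi)}.$$

By Cauchy–Schwarz, $\int p(\xi,y)^2/\varphi_{1-s}(y-sH\xi)\,dy\ge1$. Hence $B\ge(1-s)^{-d}$.

Let $\alpha\downarrow(1-H)_+$. If $H>1$, we get $B\ge(1-1/H)^{-d}$. If $H\le1$, we contradict $B<\infty$. This proves (a).

**Frozen policies.** Put $\phi=\sigma^\top\phi_1$. The gain is $(w-x_0)(1-y)$, where $y=e^{-\phi^\top Y-|\phi|^2/2}$. Given the history and the randomization, $y$ has mean $e^{-\phi^\top\rho}$ and second moment $e^{|\phi-\rho|^2-|\rho|^2}$.

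For $\phi=\hat\rho$, constant $w$ and $H>2$, the policy is admissible because $\mathbb E^\rho|\hat\rho|^2e^{|\hat\rho-\rho|^2}<\infty$. It satisfies $e^{|\rho|^2}\mathbb E^\rho y^2=(1-2/H)^{-d/2}$. By (2), it guarantees the value stated in (b).

Conversely, allowing $c$ in (2) to depend on the history and the randomization gives

$$\frac1{1+\operatorname{SR}_\rho^2}\ge\mathbb E^\rho\frac1{1+S_\rho(\phi)^2},\qquad S_\rho(\phi)=\frac{e^{\phi^\top\rho}-1}{\sqrt{e^{|\phi|^2}-1}} .$$

Here $S_\rho$ is the conditional Sharpe ratio computed by HJZ. If $|\phi|\le|\rho|/4$, then $S_\rho(\phi)^2\le|\rho|^2e^{|\rho|^2/2}$. Otherwise,

$$\frac{e^{|\rho|^2}}{1+S_\rho(\phi)^2}\ge\frac{1-e^{-|\rho|^2/16}}{e^{-|\phi-\rho|^2}+e^{-|\rho|^2}} .$$

Fix $M>1$ and $\varepsilon\in(0,1)$. These two estimates show that, for all sufficiently large $|\rho|$ and all $\phi$,

$$\frac{e^{|\rho|^2}}{1+S_\rho(\phi)^2}\ge(1-\varepsilon)\min\{M,e^{|\phi-\rho|^2}\}.$$

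Average over $\rho\sim\mathcal N(0,I/\alpha)$. For a Gaussian posterior and a loss increasing in $|\phi-\rho|$, the posterior mean is optimal (Anderson 1955). The bounded set of excluded $\rho$ has vanishing prior mass as $\alpha\to0$, and the loss is at most $M$. Hence, with $\xi\sim\mathcal N(0,I_d)$,

$$\sup_\rho\frac{e^{|\rho|^2}}{1+\operatorname{SR}_\rho^2}\ge(1-\varepsilon)\,\mathbb E\min\{M,e^{|\xi|^2/H}\}.$$

As $\varepsilon\to0$ and $M\to\infty$, the right side tends to $(1-2/H)^{-d/2}$ if $H>2$, and to infinity otherwise. This proves (b). ∎

### B.5 Proof of Theorem 5

**(a)** For $y=1-cG$, (9) and the conditional Cauchy–Schwarz inequality give $1\le e^k\,\mathbb E^\rho[y^2\mid\mathcal F_H]$. By (2), $1+\operatorname{SR}^2\le e^k$. In this market (6) holds with $v=0$ and $h=|\rho|^2/2$, so Theorem 1 supplies the other upper bound.

If $\kappa>1$, then $D=H$ for large $T$, and (5) gives the exponent $|\rho|^2$.

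If $\kappa\le1$, then $D=T+1$. At $t=T$ we have $2\omega\le T$ and $\beta\le\frac12$, so $q\ge\frac34$ in (14). Changing measure to $\mathbb P^0$ gives

$$\mathbb E^\rho y(T)^2\le D^{3d/2}e^{-|\rho|^2\bar T/2}\,\mathbb E^0e^{\rho^\top S-3|S|^2/4}\le(T+1)^{3d/2}\,e^{|\rho|^2/3-(1+\kappa)|\rho|^2T/2}.$$

The right side tends to zero, so the expected gain is eventually positive. By (2), the rule has at least the stated exponent for every $\rho\ne0$. It is therefore non-degenerate, and the upper bound gives equality.

**(b)** Regard $G$ as a functional of the path $X$, and put $\bar G=G(X)+G(-X)$. Under $\mathbb P^\rho$, its mean is $\mathbb E^\rho G+\mathbb E^{-\rho}G$, and its standard deviation is at most the sum of the two standard deviations. Its Sharpe ratio is therefore at least $\min\{\operatorname{SR}_\rho,\operatorname{SR}_{-\rho}\}$.

For every $c$, the variable $y=1-c\bar G$ is even in $X$ and satisfies $\mathbb E^0y=1$. Hence

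$$\mathbb E^\rho y^2=e^{-|\rho|^2\bar T/2}\,\mathbb E^0\big[y^2\cosh(\rho^\top X(\bar T))\big]\ge e^{-|\rho|^2\bar T/2}.$$

Applying (2) to $\bar G$ completes the proof. ∎
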